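# Generating Exactly Fair Bits from Loaded Dice near the Maximum-Likelihood Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that turns rolls of an unknown die into $k$ exactly fair bits cannot stop until the rolls have probability at most $2^{-k}$ under every die it must handle. We show that this bound is nearly attainable. For any family of $m$-sided dice, there is an exact generator that waits until the maximum likelihood, computed with a floor under small probabilities, is a polynomial factor below $2^{-k}$. It then makes $O(1)$ further rolls on average, provided no face is nearly certain. For dice of min-entropy at least $h\ge\max(1,\log k+\log\log m)$, this gives the optimal $k/h+O(1)$ expected rolls, whereas algorithms of the von Neumann–Elias kind need $\Omega(k/\log k)$. When $\log k\ll m\ll k/\log k$, the minimax redundancy over dice with no face above $1/2$ is $(c^*+o(1))m$ bits, where $c^*\approx0.837$. These generators are not explicit. When $h$ is a fixed fraction of $\log m$ and $m$ is large, we also construct, for every $\gamma>0$, an exact generator that uses $(1+\gamma)k/h+O(1)$ expected rolls and expected time polynomial in $k$ and $\log m$.

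## I. Introduction

This paper asks how many rolls of an unknown loaded die are needed to produce $k$ exactly fair bits, when the die may have very many faces.

Von Neumann [1] showed how to obtain one fair bit from a coin of unknown bias. Hoeffding and Simons [2] and Stout and Warren [3] reduced the number of tosses, and Elias [4] and Peres [5] reached the entropy rate. Juels et al. [6] treated dice. Zhou and Bruck [7] converted any algorithm for coins into one for dice, a construction that Pae [8] extended. Zhou and Bruck also asked for the least expected number of tosses that yields a prescribed number $k$ of bits, and found it to first order for a fixed coin. Seroussi and Weinberger [9] found the best generator among those that are *even*, meaning that the output is uniform given the stopping time. On a fixed $m$-sided die it loses $\frac{m-1}{2}\log k+O(1)$ bits.

These rate results fix the die and let $k$ grow. An even generator extracts its bits from the order of the rolls, so $t$ rolls give it at most $\log t!$ bits, however much entropy each roll carries. Extractors for independent sources [10]–[12] have no such ceiling, but their output is only approximately uniform. The same is true of the variable-length extractors of [13], which read until the input has enough min-entropy and then apply an extractor.

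We show that the ceiling can be removed with no error at all. The quantity that governs exact generation is the maximum likelihood of the observed rolls. Our scheme starts from a stopping rule in the spirit of [13] and a random labeling in the spirit of [10]. Its output is uniform up to a small multiplicative error (see [14] for recent work on this notion). A rarely executed correction then cancels the error. The correction is a Bernoulli factory [15], and it borrows the use of subsamples from [16] and the random choice of a level from [17]. The essential point is that it does not have to learn the die, so its cost need not grow with the number of faces.

Section II gives the limits of existing algorithms. Section III presents the scheme, which applies to any family of dice but is not computationally efficient, and studies its optimality. Section IV gives a polynomial-time generator for dice whose min-entropy is a fixed fraction of $\log m$. Section V concludes.

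## II. Existing Algorithms and Their Limits

### A. Exact Generators

Logarithms are binary, and $\ln$ is the natural logarithm. A *die* is a distribution $p$ on $m\ge2$ faces with $\|p\|=\max_a p(a)<1$. Its entropy is $H(p)$ and its min-entropy is $-\log\|p\|$. The rolls $X_1,X_2,\dots$ are independent with law $p$, and $X^t=X_1\cdots X_t$. For a word $x$, we write $p(x)=\prod_i p(x_i)$, and $\hat H(x)$ is the entropy of its empirical distribution.

A *$k$-bit generator* is a prefix-free dictionary whose words carry labels in $\{0,1\}^k$. It rolls until it has read a dictionary word, of length $N$, and outputs the label $Y$. It has no other source of randomness. It is *exact* for a nonempty family $\mathcal P$ of dice if $P_p[Y=y]=2^{-k}$ for all $y$ and all $p\in\mathcal P$.

### B. Even Generators

A generator is *even* if $P_p[N=t,Y=y]$ does not depend on $y$, for each $t$ and each $p\in\mathcal P$. The generators of [1], [7], [9] are even. The following restriction is known; compare [7, Lemma 1] and [9].

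**Lemma 1.** *Let $\mathcal P$ have nonempty interior in the simplex. Then every dictionary word of an even generator has at least $2^k$ distinct rearrangements. In particular, $N!\ge2^k$.*

*Proof.* The monomials of degree $t$ in $p$ are linearly independent on $\mathcal P$. So among the rearrangements of any word, all labels occur equally often. ∎

An exact generator that never makes more than $n$ rolls becomes even when padded to $n$ rolls. Hence it also needs $n!\ge2^k$.

### C. Properties

Write $\Lambda(x)=\sup_{p\in\mathcal P}p(x)$ for the maximum likelihood. For the family of all dice, $\Lambda(x)=2^{-|x|\hat H(x)}$.

**Lemma 2.** *Every dictionary word $x$ of an exact generator satisfies $\Lambda(x)\le2^{-k}$.*

*Proof.* If $x$ has label $y$, then $p(x)\le P_p[Y=y]=2^{-k}$ for every $p\in\mathcal P$. ∎

Our algorithms use auxiliary fair bits, which are made from the die by von Neumann's method: roll pairs until the two faces differ, and report which is larger. This takes at most $2/(1-\|p\|)$ rolls on average. A coin of any given bias takes at most two fair bits on average, and a given distribution of entropy $H$ takes at most $H+2$ [18]. The *cost* of a procedure is its expected number of direct rolls plus its expected number of fair bits.

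## III. Generation near the Maximum-Likelihood Bound

### A. An Example

Suppose that a die has $2^{1000}$ faces and min-entropy at least 500, and that we want 8300 bits. By Lemma 1, an even generator needs more than 900 rolls. Yet 20 rolls already carry 10,000 bits of min-entropy.

A random labeling of the words of length 20 gives an output with law $2^{-k}(1+f_p(y))$, where $|f_p|\le\Delta$ for a tiny $\Delta$. Suppose that, with probability $\Delta/(1+\Delta)$, we replace this output by a sample from $2^{-k}(1-f_p(y)/\Delta)$. The result is exactly uniform.

The difficulty is that the second law depends on the unknown $p$, and we can afford only about $1/\Delta$ rolls to sample from it. We show that this is enough. For this example, Theorem 3 gives an exact generator with fewer than 53 expected rolls.

### B. A Universal Scheme

For an integer $R\ge1$ and a word $x$ of length $t$, define the *floored* maximum likelihood
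$$\Lambda_R(x)=\sup_{p\in\mathcal P}\ \prod_{i=1}^t\max\Big(p(x_i),\frac1{Rt^2}\Big).$$
Put
$$A=2^{10}R\,(k+\lceil\log R\rceil),\qquad s(t)=\log\big(9A^3t^{19}\log m\big),$$
and let $\tau$ be the first $t\ge1$ for which
$$\Lambda_R(X^t)\le2^{-k-s(t)}.$$

**Theorem 3.** *For every family $\mathcal P$ of $m$-sided dice and all integers $k,R\ge1$, there is an exact $k$-bit generator for $\mathcal P$ with the following behavior. It reads $X^\tau$ and then makes a number of further rolls which, under each $p\in\mathcal P$, is independent of $X^\tau$ and has mean at most $32/(1-\|p\|)$.*

Before proving the theorem, we record three cases in which the floor has almost no effect.

**Lemma 4.** *We have $\Lambda\le\Lambda_R\le e\Lambda$ in each of the following cases:*

*(a) $\mathcal P$ is the family of all dice, and $R=1$;*

*(b) $\mathcal P$ is closed under mixing with the fair die, and $R=m$;*

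*(c) every face of every die in $\mathcal P$ has probability at least $1/R$.*

*Proof.* In (a), the numbers $\max(p(a),t^{-2})$, over the faces $a$ occurring in $x$, sum to at most $1+1/t$. Normalizing them gives $\Lambda_1(x)\le(1+1/t)^t\Lambda(x)$. In (b), the die $p'(a)=(p(a)+\frac1{mt^2})/(1+t^{-2})$ belongs to $\mathcal P$, and $\max(p(a),\frac1{mt^2})\le(1+t^{-2})p'(a)$. In (c), $\Lambda_R=\Lambda$. ∎

By (a), every family satisfies $\Lambda_R(X^t)\le e2^{-t\hat H(X^t)}$. Since $\hat H(X^t)\to H(p)>0$, the time $\tau$ is almost surely finite.

### C. Proof of Theorem 3

An *estimator* of a quantity $f_p$ is a procedure that uses fresh rolls and fair bits, does not know $p$, and returns a number with mean $f_p$ for every $p\in\mathcal P$. We first reduce exact generation to finding an estimator of small range.

**Lemma 5.** *Suppose that a generator stops almost surely and has output law $2^{-k}(1+f_p(y))$ for $p\in\mathcal P$. Suppose also that each $f_p(y)$ has an estimator with values in $[-\Delta,\Delta]$ and cost at most $T$. Then the generator can be made exact by a correction of cost at most $2+2\Delta(T+k+2)$, run independently of the rolls already read.*

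*Proof.* Keep the output with probability $1/(1+\Delta)$. Otherwise, repeat the following round until it accepts. Draw $y$ uniformly, obtain an estimate $F$ of $f_p(y)$, and accept $y$ with probability $(1-F/\Delta)/2$.

A round accepts $y$ with probability $2^{-k-1}(1-f_p(y)/\Delta)$. Since $\sum_yf_p(y)=0$, it accepts with total probability $1/2$. The final output is therefore $y$ with probability
$$2^{-k}\left[\frac{1+f_p(y)}{1+\Delta}+\frac{\Delta}{1+\Delta}\Big(1-\frac{f_p(y)}{\Delta}\Big)\right]=2^{-k}.$$
The loop is entered with probability less than $\Delta$. It then runs two rounds on average, each of cost at most $k+T+2$. ∎

An *urn* of size $n$ is a multiset $u$ of $n$ faces, and $u(a)$ is the fraction of its balls that show $a$. We write $P_u$ and $\mathbb E_u$ for drawing from $u$ without replacement. The urn is *$(\eta,K)$-close* to $\mathcal P$ if some $p\in\mathcal P$ satisfies
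$$|u(a)-p(a)|\le\eta\max(p(a),1/K)\quad\text{for all }a.$$
Such an urn may miss almost all the faces of $p$. Nevertheless, a bound that holds on all close urns gives an estimator of small range.

**Lemma 6.** *Let $\varphi$ be a function of $t$ rolls with $|\varphi|\le B$. Let $0<\varepsilon\le B$, $0<\eta\le1$, $K\ge1$ and $n\ge t$ satisfy*
$$\mu:=\frac{n\eta^2}{32K}\ \ge\ 3+\ln\frac{Bn}{\varepsilon}.\tag{1}$$
*Suppose that $|\mathbb E_u\varphi|\le\varepsilon$ for every $(\eta,K)$-close urn $u$ of size $n$. Then $\mathbb E_p\varphi$ has an estimator with values in $[-2\varepsilon,2\varepsilon]$ and cost at most $2n+2$.*

*Proof.* For $j\ge1$, let $n_j=8^{j-1}n$ and $\eta_j=2^{1-j}\eta$. Let $\mathcal G_j$ be the set of $(\eta_j,K)$-close urns of size $n_j$. Let $U_j$ be the urn formed by the first $n_j$ rolls, and let $J$ be the first $j$ with $U_j\in\mathcal G_j$. For $p\in\mathcal P$, Chebyshev's inequality gives $P_p[U_j\notin\mathcal G_j]\le K^2/(n_j\eta_j^2)\to0$. So $J$ is almost surely finite.

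Define
$$Z_j(u)=\mathbb E\big[\varphi(X^t)\,\mathbf 1\{J=j\}\ \big|\ U_j=u\big].$$
This is an average over a uniform ordering of $u$, so it does not depend on $p$. By dominated convergence,
$$\mathbb E_p\varphi=\sum_{j\ge1}\mathbb E_pZ_j(U_j).\tag{2}$$
Each $Z_j$ vanishes outside $\mathcal G_j$, and $|Z_1|\le\varepsilon$ by hypothesis.

We now bound $Z_{j+1}$. Let $u\in\mathcal G_{j+1}$ be close to the die $p'$, and write $w(a)=\max(p'(a),1/K)$. Then $u(a)\le\frac32w(a)$. Let $v$ be the urn formed by $n_j$ draws from $u$. Bernstein's inequality, which also holds without replacement [19], gives
$$P\big[|v(a)-u(a)|>\eta_{j+1}w(a)\big]\le2\exp\Big(-\frac{n_j\eta_{j+1}^2w(a)}4\Big)\le2e^{-2^j\mu}.$$
Only the faces present in $u$ can deviate, and there are at most $8^jn$ of them. If none deviates, then $v\in\mathcal G_j$, because $\eta_j=2\eta_{j+1}$. The event $J=j+1$ requires $U_j\notin\mathcal G_j$, so
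$$|Z_{j+1}|\le2B\,8^jn\,e^{-2^j\mu}\le2\varepsilon\,8^je^{-3\cdot2^j}\le2\varepsilon\,2^{-(j+1)^2}.$$
Here we used (1) and the inequality $(j+1)^2+3j\le4\cdot2^j$.

The estimator draws $i\ge1$ with probability $2^{-i}$. If $i=j^2$ for an integer $j$, it makes $n_j$ rolls and returns $2^{j^2}Z_j(U_j)$. Otherwise it returns 0. It has the right mean by (2), and its values lie in $[-2\varepsilon,2\varepsilon]$. On average it uses two fair bits and $\sum_j2^{-j^2}n_j\le2n$ rolls. ∎

It remains to choose the labels. Let $S_t$ be the set of words of length $t$ on which $\tau=t$, and put
$$n(t)=At^5,\qquad\varepsilon(t)=\frac1{At^7}.$$
Given a labeling $\Psi:S_t\to\{0,1\}^k$, let $\varphi_{t,y}(x)=2^k\mathbf 1\{\Psi(x)=y\}-1$ for $x\in S_t$, and let $\varphi_{t,y}(x)=0$ for the other words of length $t$.

**Lemma 7.** *For each $t$ there is a labeling of $S_t$ such that $|\mathbb E_u\varphi_{t,y}|\le\varepsilon(t)$ for all $y$ and all $(1/t,Rt^2)$-close urns $u$ of size $n(t)$.*

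*Proof.* Write $n=n(t)$ and $\varepsilon=\varepsilon(t)$. For a close urn $u$ and a word $x\in S_t$,
$$P_u(x)\le\prod_{i=1}^t\frac{n\,u(x_i)}{n-t}\le\frac{(1+1/t)^t}{1-t^2/n}\,\Lambda_R(x)\le3\cdot2^{-k-s(t)}.$$
Choose the labels independently and uniformly, and put $w=3\cdot2^{-s(t)}$. Then $\mathbb E_u\varphi_{t,y}=\sum_{x\in S_t}P_u(x)\varphi_{t,y}(x)$ is a sum of independent centered terms. Each term is at most $w$ in absolute value, and the total variance is at most $\sum_{x\in S_t}2^kP_u(x)^2\le w$. By Bernstein's inequality,
$$P\big[|\mathbb E_u\varphi_{t,y}|>\varepsilon\big]\le2e^{-\varepsilon^2/(3w)}=2e^{-n\log m}.$$
There are at most $2^{k+n\log m}$ pairs $(u,y)$. Since $n\ge2^{10}k$, the union bound is less than one. ∎

*Proof of Theorem 3.* Label each $S_t$ as in Lemma 7. The output $\Psi(X^\tau)$ has law $2^{-k}(1+f_p(y))$, where
$$f_p(y)=\sum_{t\ge1}\mathbb E_p\varphi_{t,y}.$$

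Apply Lemma 6 to $\varphi_{t,y}$ with $B=2^k$, $\eta=1/t$, $K=Rt^2$, $n=n(t)$ and $\varepsilon=\varepsilon(t)$. To check (1), let $\kappa=k+\lceil\log R\rceil$. Then $\mu=32\kappa t$, while
$$3+\ln(2^kA^2t^{12})\le19\kappa+12(t-1).$$
We obtain an estimator $F_t$ of $\mathbb E_p\varphi_{t,y}$ with $|F_t|\le2/(At^7)$ and cost at most $2At^5+2$.

Let $\zeta=\sum_tt^{-7}<1.01$. Draw $t$ with probability $t^{-7}/\zeta$, which takes at most three fair bits on average, and return $\zeta t^7F_t$. This is an estimator of $f_p(y)$ with
$$\Delta=\frac{2\zeta}{A},\qquad T\le5+\frac{\pi^2A}{3\zeta}.$$
Hence $2+2\Delta(T+k+2)<16$. Lemma 5 makes the generator exact, and each unit of cost takes at most $2/(1-\|p\|)$ rolls on average. ∎

### D. Optimality

Lemmas 2 and 4 give bounds that match, on every input sequence, up to a logarithmic number of bits.

**Corollary 8.** *In cases (a)–(c) of Lemma 4, no exact generator stops before $-\log\Lambda(X^t)\ge k$. The generator of Theorem 3 begins its correction no later than the first $t$ with*
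$$-\log\Lambda(X^t)\ge k+s(t)+2,$$
*where $s(t)=\log\log m+O(\log(2ktR))$.*

For the family of all dice, the threshold is thus the total empirical entropy $t\hat H(X^t)$, and the number of faces enters only through $\log\log m$.

**Corollary 9.** *Let $h$ be an integer with $1\le h\le\log m$. The family of $m$-sided dice of min-entropy at least $h$ has an exact $k$-bit generator with*
$$\mathbb E_pN\le\frac{k+O(\log k+\log\log m)}{h}+O(1)$$
*for every die in the family, where the implied constants are absolute. Every exact generator for this family has $N\ge k/h$ on some die.*

*Proof.* Take $R=2^h$. Then $\Lambda_R(X^t)\le2^{-ht}$ and
$$s(t)\le34+6h+3\log k+19\log t+\log\log m.$$
So $\tau$ is at most the least $t$ with $ht\ge k+s(t)$, which satisfies the stated bound. The correction takes at most 64 rolls on average. For the lower bound, a die uniform on $2^h$ faces gives each possible word of length $t$ probability $2^{-ht}$, and Lemma 2 applies. ∎

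Some dependence on $m$ is unavoidable.

**Lemma 10.** *Fix $k$, $n$ and $h$, and let $m$ be large enough. For every generator that is exact for the dice of min-entropy at least $h$, one of these dice satisfies $P_p[N\le n]\le n!\,2^{-k}+n^22^{-h}$.*

*Proof.* Color each set of $n$ faces by the list of outcomes of its $n!$ orderings, where an outcome is a label or "not stopped." Ramsey's theorem gives a monochromatic set of $2^h$ faces. Let $p$ be uniform on this set. Words of $n$ distinct faces then reach at most $n!$ labels, each of which has probability $2^{-k}$. A repeated face occurs with probability at most $n^22^{-h}$. ∎

With $h=k$ and $n=\lfloor k/(2\log k)\rfloor$, this shows that Corollary 9 would be false without a term that grows with $m$.

We next determine the price of knowing nothing about a large die. Define the minimax redundancy
$$\rho(k,m)=\inf\ \sup_{\|p\|\le1/2}\big(H(p)\,\mathbb E_pN-k\big),$$
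where the infimum is over generators that are exact for all $m$-sided dice. For a Poisson variable $Z$ of mean $\lambda$, let
$$g(\lambda)=\mathbb E[Z\log(Z/\lambda)],\qquad c^*=\sup_{\lambda>0}g(\lambda).$$
The function $g$ is continuous, and $0\le g\le\log e<2$. Numerically, $c^*\approx0.837$, attained near $\lambda=1.34$.

**Theorem 11.** *If $k\to\infty$, $m/\log k\to\infty$ and $(m\log k)/k\to0$, then $\rho(k,m)=(c^*+o(1))m$.*

*Proof.* Let $I_t=-\log p(X^t)$ and $D_t=I_t-t\hat H(X^t)\ge0$. Since $\|p\|\le1/2$, each roll adds at least 1 to $I_t$. Ignore faces of probability zero, and let $Z_a$ count face $a$ in $X^t$. Then
$$D_t=\sum_a\psi(Z_a,tp(a)),\qquad\psi(z,\lambda)=z\log\frac z\lambda-(z-\lambda)\log e\ge0.$$
For a Poisson variable $Z$ of mean $\lambda$, the mean of $\psi(Z,\lambda)$ is $g(\lambda)$, and the Chernoff bound gives $P[\psi(Z,\lambda)\ge x]\le2^{1-x}$. The counts $Z_a$ are distributed as independent Poisson variables conditioned on their sum being $t$, an event of probability at least $1/(e\sqrt t)$. Bernstein's inequality for subexponential variables therefore gives an absolute $c>0$ such that
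$$P_p\Big[\Big|D_t-\sum_ag(tp(a))\Big|\ge w\Big]\le6\sqrt t\,e^{-c\min(w^2/m,\,w)}.\tag{3}$$
Fix $\epsilon>0$. Let $\mathcal E$ be the event that the deviation in (3) is below $\epsilon m$ for all $t\le2k$. Its complement has probability $k^{-\omega(1)}$, uniformly in $p$.

For the upper bound, use Theorem 3 with $R=1$. Let $\sigma$ be the first $t$ with $I_t>k+(c^*+2\epsilon)m$, so that $\sigma\le2k$ for large $k$. By Lorden's inequality [20], the mean overshoot at $\sigma$ is at most $\mathbb EI_1^2/\mathbb EI_1=O(\log^2m)$. Wald's identity gives
$$H(p)\,\mathbb E\sigma\le k+(c^*+2\epsilon)m+O(\log^2m).$$
On $\mathcal E$ we have $\sigma\hat H(X^\sigma)\ge k+\epsilon m\ge k+s(\sigma)+2$, and hence $\tau\le\sigma$.

For $t\ge4k$, the event $\tau>t$ forces $D_t\ge t/2$. By (3), this has probability at most $6\sqrt t\,e^{-ct/4}$. So $\mathbb E\tau^2=O(k^2)$, and the Cauchy–Schwarz inequality gives $\mathbb E\tau\le\mathbb E\sigma+o(1)$. The correction adds at most $64\log m$ to the redundancy. Thus $\rho\le(c^*+2\epsilon+o(1))m$.

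For the lower bound, fix $\lambda>0$. Give probability $\lambda/k$ to each of $m-2$ faces, and divide the rest equally between the other two. Then $\mathbb E[I_{2k}-2k]=O(m\log k)=o(k)$. So with probability $1-o(1)$, the event $\mathcal E$ holds and $I_t\le t+o(k)$ for all $t\le2k$.

By Lemma 2, every exact generator satisfies $I_N\ge k+D_N\ge k$. On the event just described there are two cases. If $N\ge k+2m$, then $I_N\ge k+2m\ge k+g(\lambda)m$. Otherwise $N=(1+o(1))k$, and the continuity of $g$ gives $D_N\ge(g(\lambda)-2\epsilon)m$. Therefore
$$H(p)\,\mathbb EN=\mathbb EI_N\ge k+(g(\lambda)-2\epsilon-o(1))m.$$
Since $\epsilon$ and $\lambda$ are arbitrary, the theorem follows. ∎

## IV. Efficient Generation from Dice with Many Faces

### A. Motivation

The labeling in Lemma 7 is random, and the correction may need a long computation. We now remove both defects when the faces are $L$-bit strings and the min-entropy is linear in $L$.

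**Theorem 12.** *For all $\alpha\in(0,1)$ and $\gamma>0$, there are a constant $C$ and an algorithm with the following properties for all $L\ge C$ and $k\ge1$. It is an exact $k$-bit generator for the dice on $\{0,1\}^L$ of min-entropy at least $\alpha L$. On each such die, its expected running time is polynomial in $k$ and $L$, and*
$$\mathbb E_pN\le(1+\gamma)\frac{k}{\alpha L}+C.$$

By Lemma 2, the factor $1+\gamma$ cannot be replaced by a constant below 1. The construction first raises the min-entropy rate while losing little entropy, then produces a nearly fair die, and finally removes the remaining bias. The finite fields it uses can be constructed in deterministic polynomial time [21].

### B. An Iterative Condenser

We use the somewhere condensers of Barak et al. [22], Raz [23] and Zuckerman [24].

**Theorem 13** ([22]–[24]). *For all $\beta,\theta'\in(0,1)$ there are constants $D_0$ and $c>0$ and, for all large $n$, polynomial-time maps $C_1,\dots,C_{D_0}:\{0,1\}^n\to\{0,1\}^{n'}$ with $n'\ge cn$ and the following property. If $X$ has min-entropy at least $\beta n$, then $(C_i(X))_i$ is within statistical distance $2^{-\Omega(n)}$ of a mixture of distributions, each of which has a coordinate of min-entropy at least $(1-\theta')n'$.*

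We need only a counting consequence, which has no error term.

**Lemma 14.** *For all $\beta,\theta\in(0,1)$ there are constants $r,D$ and, for all large $L$, polynomial-time maps $c_1,\dots,c_D:\{0,1\}^{rL}\to\{0,1\}^L$ with the following property. For any sets $T_1,\dots,T_D$ of size at most $2^{(1-\theta)L}$, fewer than $2^{\beta rL}$ points $x$ satisfy $c_i(x)\in T_i$ for all $i$.*

*Proof.* Apply Theorem 13 with $\theta'=\theta/4$ and $n=rL$, where $r=\lceil1/c\rceil$. If sets $T_i'$ have size at most $2^{(1-\theta')n'-1}$, then fewer than $2^{\beta n}$ points satisfy $C_i(x)\in T_i'$ for all $i$. Otherwise, the uniform distribution on these points would give probability 1 to an event of probability at most $1/2+o(1)$. In particular, the full images of the $C_i$ cannot all be this small, so $n'\le2n$.

Cut each $C_i(x)$ into $\lfloor n'/L\rfloor$ pieces of length $L$, discarding any remainder. The number of pieces is between 1 and $2r$. If each piece lies in a given set of size at most $2^{(1-\theta)L}$, then $C_i(x)$ lies in a set of size at most $2^{(1-\theta/2)n'}\le2^{(1-\theta')n'-1}$. Take the pieces as the maps $c_i$, and add constant maps so that $D=2rD_0$. ∎

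**Lemma 15.** *Fix $\alpha,\nu,\theta\in(0,1)$. There is a constant $n_0$ such that, for all large $L$, a polynomial-time map turns $n_0$ rolls of any die on $\{0,1\}^L$ of min-entropy at least $\alpha L$ into an $L'$-bit string of min-entropy at least $(1-\theta)L'$, where*
$$\alpha^{1/(1-\nu)}n_0L\le L'\le n_0L.$$

*Proof.* Use Lemma 14 with $\beta=\nu\alpha/2$. Suppose that the current die has $L$-bit faces and min-entropy at least $h$, where $\alpha L\le h<(1-\theta)L$. Make $r+D$ rolls. Call the concatenation of the first $r$ rolls $x$, call the others $z_1,\dots,z_D$, and output
$$\big(z_1\oplus c_1(x),\dots,z_D\oplus c_D(x)\big).$$

The law of each roll is a mixture of uniform laws on sets of size $\lfloor2^h\rfloor$. Condition on these sets. A given output confines each $c_i(x)$ to a translate of the set for $z_i$, and then $x$ determines all the $z_i$. So, for large $L$, each output has probability at most
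$$2^{\beta rL}\,2^{-(h-1)(r+D)}\le2^{-(D+(1-\nu)r)h}.$$

Regard the output as one roll of a new die with $DL$-bit faces. The guaranteed min-entropy rate has been multiplied by $a=1+(1-\nu)r/D$. Repeat until the rate is at least $1-\theta$. This takes a constant number $J$ of steps, and $\alpha a^J\le1$ because no rate exceeds 1. We have $n_0=(r+D)^J$ and $L'=D^JL$. Since $(1+r/D)^{1-\nu}\le a$,
$$\frac{L'}{n_0L}=(1+r/D)^{-J}\ge a^{-J/(1-\nu)}\ge\alpha^{1/(1-\nu)}.\qquad∎$$

### C. A Nearly Fair Die

The next step masks many rolls with the pairwise inner products of a few others. Its analysis combines the inner-product bound of [10] with a hybrid argument like that of [25].

Let $\mathbb F$ be the field of size $Q=2^{L'}$. Fix $b\ge2$ and put $M=\binom b2$. Arrange $4b+M$ rolls of a die on $\mathbb F$ as vectors $x_1,\dots,x_b\in\mathbb F^4$ and scalars $z_{ij}$ for $i<j$. Define
$$W=\big(z_{ij}+\langle x_i,x_j\rangle\big)_{i<j}\in\mathbb F^M.$$

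**Lemma 16.** *Let $\theta=1/(16b+4M)$. If the die has min-entropy at least $(1-\theta)L'$ and $L'$ is large, then $|Q^MP[W=w]-1|\le Q^{-1/2}$ for every $w$.*

*Proof.* Let $\delta(a)=Qp(a)$, so that $\delta$ has average 1 and $0\le\delta\le Q^\theta$. With $x$ uniform,
$$Q^MP[W=w]=\mathbb E_x\prod_{i,l}\delta(x_{il})\prod_{i<j}\delta\big(w_{ij}-\langle x_i,x_j\rangle\big).$$
Replace the $M$ factors of the second product by 1, one at a time. The final value is 1.

When replacing the factor for $(i,j)$, fix all vectors other than $x_i$ and $x_j$. The product of the other factors has the form $u(x_i)v(x_j)$, where $\|u\|_\infty\|v\|_\infty\le Q^{1/4}$. The function $\delta-1$ is a combination of the $Q-1$ nontrivial additive characters $\chi$, with coefficients of modulus at most 1. The $Q^4\times Q^4$ matrix $\chi(-\langle x_i,x_j\rangle)$ has orthogonal rows, so its operator norm is $Q^2$. Hence
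$$\big|\mathbb E\,u(x_i)v(x_j)\chi(-\langle x_i,x_j\rangle)\big|\le Q^{1/4-2}.$$
Each replacement changes the value by at most $Q^{-3/4}$, and $MQ^{-3/4}\le Q^{-1/2}$ for large $L'$. ∎

### D. Proof of Theorem 12

Choose $\nu$ small and $b$ large, and take $\theta$ from Lemma 16. By Lemmas 15 and 16, each group of $(4b+M)n_0$ rolls yields an independent copy of $W$. View $W$ as an element of the field of size $q=Q^M$, and write
$$P[W=w]=\frac{1+\xi(w)}q,\qquad|\xi(w)|\le\varepsilon:=2^{-\lfloor L'/2\rfloor}.$$
Note that $1/q\le\varepsilon\le2q^{-1/(2M)}$.

We first estimate $\xi(w)$. The event $W=w$ is a coin whose bias lies in $[(1-\varepsilon)/q,(1+\varepsilon)/q]$. Apply Lemma 6 to this family of coins with
$$t=1,\quad\varphi=q\mathbf 1\{\text{head}\}-1,\quad B=K=q,\quad\eta=\varepsilon,\quad n=q^4.$$
Close urns satisfy $|\mathbb E_u\varphi|\le3\varepsilon$, and (1) holds for large $q$ because $\mu\ge q/32$. So $\xi(w)$ has an estimator bounded by $6\varepsilon$.

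For this coin, each $\mathcal G_j$ is an explicit interval of head counts. Dynamic programming over the head counts at times $1,n_1,\dots,n_j$ computes the rational number $Z_j$ exactly in time $n_j^{O(1)}$. Level $j$ is used with probability $2^{-j^2}$, so the expected running time is $q^{O(1)}$, with an absolute exponent.

Next we make the error much smaller than the reciprocal of this running time. Take a Reed–Solomon code over $\mathbb F_q$ of constant length $\ell$ and constant dimension $d<\ell$. Let $Y$ be the syndrome of $\ell$ independent copies of $W$. It has $k_0=(\ell-d)ML'$ bits. Its law is $2^{-k_0}(1+f_p(y))$, where
$$1+f_p(y)=\mathbb E_w\prod_{i=1}^\ell(1+\xi(w_i))$$
and $w$ is a uniform word with syndrome $y$. Any $d$ coordinates of $w$ are independent and uniform, and $\xi$ has average zero. Therefore
$$f_p(y)=\mathbb E_w\sum_{I\subseteq\{1,\dots,\ell\},\ |I|>d}\ \prod_{i\in I}\xi(w_i).$$

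To estimate $f_p(y)$, draw $w$ using fair bits, estimate the $\xi(w_i)$ independently, and substitute the estimates into this sum. The result is unbiased and bounded by
$$\Delta=2^\ell(6\varepsilon)^{d+1}=O\big(q^{-(d+1)/(2M)}\big).$$
A round of Lemma 5, including its rational arithmetic, has cost and expected time $O(q^{c_0})$. Here $c_0$ is an absolute integer, and only the implied constant depends on the other constants.

Choose $d=2M(c_0+1)$. The loop of Lemma 5 then contributes $O(1/q)$ to the expected time and to the expected number of rolls. Deciding whether to enter it takes at most 8 rolls on average. So, for large $L$, we obtain $k_0$ exactly fair bits in expected polynomial time from at most $\ell(4b+M)n_0+9$ expected rolls. The number of bits per roll is at least
$$\frac{(\ell-d)M}{\ell(4b+M)+9}\ \alpha^{1/(1-\nu)}L.$$
This exceeds $\alpha L/(1+\gamma)$ if $\nu$ is small, $b$ is large, and $\ell$ is then large enough. Run the generator $\lceil k/k_0\rceil$ times and keep the first $k$ bits. ∎

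## V. Conclusion

Even generators are limited by the number of rearrangements of the rolls. For the families in Lemma 4, general exact generators are limited only by the maximum likelihood of the rolls, up to a logarithmic number of bits. For dice with many faces and a min-entropy guarantee, the two limits can differ by an unbounded factor. When the min-entropy is linear in the length of a face, the better limit can be approached in expected polynomial time. By Lemma 1, any generator that passes the $\log t!$ ceiling in this way must occasionally make a long run of rolls.

Two questions remain. We have not determined the smallest possible slack $s(t)$: Lemma 10 shows that it must depend on $m$, but not that $\log\log m$ is the right order. We also do not know whether Theorem 12 extends to every min-entropy $h=o(L)$.

## References

[1] J. von Neumann, "Various techniques used in connection with random digits," *NBS Appl. Math. Ser.*, vol. 12, 1951.

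[2] W. Hoeffding and G. Simons, "Unbiased coin tossing with a biased coin," *Ann. Math. Statist.*, vol. 41, 1970.

[3] Q. Stout and B. Warren, "Tree algorithms for unbiased coin tossing with a biased coin," *Ann. Probab.*, vol. 12, 1984.

[4] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, 1972.

[5] Y. Peres, "Iterating von Neumann's procedure for extracting random bits," *Ann. Statist.*, vol. 20, 1992.

[6] A. Juels, M. Jakobsson, E. Shriver, and B. Hillyer, "How to turn loaded dice into fair coins," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[7] H. Zhou and J. Bruck, "A universal scheme for transforming binary algorithms to generate random bits from loaded dice," arXiv:1209.0726.

[8] S. Pae, "Binarization trees and random number generation," arXiv:1602.06058.

[9] G. Seroussi and M. J. Weinberger, "Optimal algorithms for universal random number generation from finite memory sources," arXiv:1412.2192.

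[10] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[11] B. Barak, R. Impagliazzo, and A. Wigderson, "Extracting randomness using few independent sources," *SIAM J. Comput.*, vol. 36, 2006.

[12] X. Li, "Asymptotically optimal two source extractors for arbitrary constant entropy rate," arXiv:2611.32086.

[13] H. Zhou and J. Bruck, "Efficiently extracting randomness from imperfect stochastic processes," arXiv:1209.0734.

[14] M. Ball, E. Chattopadhyay, M. Gurumukhani, R. Shaltiel, and Y. Zhao, "Multiplicative and additive extractors for low entropy samplable sources under reduced assumptions," arXiv:2611.07829.

[15] M. Keane and G. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

[16] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

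[17] C.-H. Rhee and P. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[18] D. Knuth and A. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity*, Academic Press, 1976.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[20] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[21] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.

[22] B. Barak, G. Kindler, R. Shaltiel, B. Sudakov, and A. Wigderson, "Simulating independence: New constructions of condensers, Ramsey graphs, dispersers, and extractors," *J. ACM*, vol. 57, 2010.

[23] R. Raz, "Extractors with weak random seeds," in *Proc. STOC*, 2005.

[24] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, vol. 3, 2007.

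[25] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, vol. 45, 1992.
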